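\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\nor}[1]{\left\lVert #1\right\rVert}
\newcommand{\hol}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HM}{\mathrm{HM}^s}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Stationary Co-Occurring Directions for the Weak Type $(1,1)$\\
of H\"ormander--Mikhlin Schur Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that H\"ormander--Mikhlin Schur multipliers map the trace class to the weak trace class. This is the $p=1$ endpoint of the theorem of Conde-Alonso, Gonz\'alez-P\'erez, Parcet and Tablate, and it needs no additional smoothness. We also prove that radial H\"ormander--Mikhlin multipliers are of weak type $(1,1)$ on the von Neumann algebra of every discrete group with a finite dimensional cocycle, without assuming amenability. The proofs replace the Calder\'on--Zygmund decomposition by a stationary form of the \emph{co-occurring directions} sketch.
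\end{abstract}

\section{Introduction}
Multiplying a matrix entrywise by a fixed symbol is a basic operation in operator theory. It describes triangular truncation and derivatives of matrix functions, and it is the matrix counterpart of a Fourier multiplier. Its effect on the Frobenius norm is immediate, but its effect on individual singular values is hard to control.

Given a symbol $M:\R^d\times\R^d\to\mathbb{C}$ and points $x_1,\dots,x_n\in\R^d$, the \emph{Schur multiplier} $S_M$ sends a matrix $F$ to $(M(x_i,x_j)F_{ij})_{ij}$. It acts on kernels of operators on $L^2(\R^d)$ in the same way. Singular symbols such as $\mathrm{sign}(x-y)$ are not bounded in nuclear norm. The natural substitute is the \emph{weak type $(1,1)$} inequality
\begin{equation}
\sigma_\ell(S_MF)\le \frac{C\nor{F}_*}{\ell}\qquad\text{for all }\ell\ge1,
\label{eq:weak}
\end{equation}
with $C$ independent of $n$ and of the points.

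A general criterion for symbols that are not translation invariant was found by Conde-Alonso, Gonz\'alez-P\'erez, Parcet and Tablate \cite{CGPT}. They showed that the H\"ormander--Mikhlin condition
\begin{equation}
\sup_{x\ne y}\ |x-y|^{|\nu|}\big(|\partial_x^\nu M(x,y)|+|\partial_y^\nu M(x,y)|\big)<\infty,\qquad |\nu|\le\lfloor d/2\rfloor+1,
\label{eq:HMS}
\end{equation}
makes $S_M$ bounded on the Schatten $p$-class for $1<p<\infty$, with norm $O(p^2/(p-1))$. Optimizing over $p$ gives
\begin{equation}
\sigma_\ell(S_MF)\le \frac{C\log(1+\ell)\nor{F}_*}{\ell}.
\label{eq:log}
\end{equation}

The logarithm has been removed for symbols with extra structure: triangular truncation \cite{GK}, divided differences of Lipschitz functions \cite{CPSZ}, and radial symbols \cite{CCP}. The last two results transfer the problem to a singular integral acting on matrix valued functions. The result of \cite{CCP} also covers radial Fourier multipliers on \emph{amenable} groups. To our knowledge, it has remained open whether \eqref{eq:HMS} alone implies \eqref{eq:weak}, and whether amenability can be dropped.

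In this paper we answer both questions affirmatively. Our starting point is the \emph{co-occurring directions} algorithm of Mroueh, Marcheret and Goel \cite{MMG}, which repeatedly shrinks the singular values of a factored matrix and charges each shrinkage to the nuclear norm. We feed it the same matrix forever, damp the sketch between updates, and study the equilibrium. The damping is constructed from the symbol $M$.

Section \ref{sec:sketch} recalls co-occurring directions, defines the stationary version and states the results. Section \ref{sec:proofs} contains the proofs. Section \ref{sec:prev} describes earlier work and the ideas we take from it, and Section \ref{sec:examples} gives examples.

\paragraph{Notation.}
We write $\nor{\cdot}$, $\nor{\cdot}_F$ and $\nor{\cdot}_*$ for the spectral, Frobenius and nuclear norms, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values (padded with zeros), and $\circ$ for the entrywise product. Auxiliary Hilbert spaces are real, with norm $|\cdot|$. For a map $a$ we put $\Delta a(x,y)=a(x)-a(y)$. The letter $C$ denotes constants that depend only on $d$ and on the Sobolev exponent $s$.

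A kernel $\psi$ is of \emph{negative type} if $\psi=\frac12|\Delta e|^2$ for some Hilbert space valued map $e$. We use three facts due to Schoenberg \cite{Sch}. Such kernels form a convex cone that is closed under pointwise limits. If $\psi$ is of negative type, then $\exp(-t\psi)$ is positive definite for $t>0$. On a Hilbert space, $|x-y|^\alpha$ is of negative type for $0<\alpha\le2$.

\section{Shrinkage from Matrix Products to Schur Products}\label{sec:sketch}
We first recall how shrinkage approximates a matrix product, and then adapt it to entrywise products.

\subsection{Matrix Products: \emph{Co-occurring Directions}}
The algorithm of \cite{MMG} reads the columns of two matrices $X,Y$ and stores them in buffers $B_X,B_Y$ with $\ell$ columns each. When the buffers are full, it computes the singular value decomposition $B_XB_Y^\top=U\Sigma V^\top$ and sets
$$\tilde\Sigma=\max(\Sigma-\delta I,0),\qquad B_X\gets U\sqrt{\tilde\Sigma},\qquad B_Y\gets V\sqrt{\tilde\Sigma},$$
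where $\delta$ is the $(\ell/2)$-th singular value.

\begin{theorem}[\cite{MMG}]
Let $\ell$ be even and at most the number of rows of $X$ and of $Y$. The final buffers satisfy $\nor{XY^\top-B_XB_Y^\top}\le 2\nor{X}_F\nor{Y}_F/\ell$.
\end{theorem}

We use the accounting behind this theorem. A shrinkage changes the sketch by at most $\delta$ in spectral norm. It removes $\delta$ units of nuclear norm for each surviving direction, and the input has to supply those units. No symmetry or positivity is involved.

\subsection{Schur Products: \emph{Stationary Co-occurring Directions}}
We work with the Sobolev form of \eqref{eq:HMS}. Fix a real radial function $\varphi\in C_c^\infty(\R^d\setminus\{0\})$ equal to $1$ on $\{1\le|\xi|\le7\}$.

\begin{definition}[H\"ormander--Mikhlin symbol]
Let $s>d/2$. Let $M:\R^d\times\R^d\to\mathbb{C}$ be continuous off the diagonal and zero on it. We call $M$ a H\"ormander--Mikhlin symbol if
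$$\nor{M}_{\HM}=\sup_{x\in\R^d,\ t>0}\Big(\nor{\varphi(\cdot)M(x,x+t\,\cdot)}_{H^s(\R^d)}+\nor{\varphi(\cdot)M(x+t\,\cdot,x)}_{H^s(\R^d)}\Big)<\infty.$$
\end{definition}

By the Leibniz rule, \eqref{eq:HMS} implies this condition with $s=\lfloor d/2\rfloor+1$. The convention on the diagonal loses nothing, since a bounded symbol supported there acts boundedly in nuclear norm. Our analysis passes through a second class, which involves neither smoothness nor dimension.

\begin{definition}[Ratio symbol]\label{def:ratio}
A matrix $M\in\mathbb{C}^{n\times n}$ is a $K$-ratio if $|M_{ij}|\le K$ for all $i,j$, and there are Hilbert space vectors $a_i,c_i,e_i$ and complex numbers $\rho_i,\rho'_i$ such that, with
$$\psi_{ij}=\tfrac12\big(|a_i-a_j|^2+|c_i-c_j|^2+|e_i-e_j|^2\big),$$
we have $M_{ij}=0$ whenever $\psi_{ij}=0$, and
$$M_{ij}\psi_{ij}=K\ip{a_i}{c_j}+\rho_i+\rho'_j\qquad\text{for all }i,j.$$
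\end{definition}

Algorithm \ref{alg} takes a matrix $F$, a kernel $\psi$ of negative type on $\{1,\dots,n\}$, and parameters $\lambda,\varepsilon>0$. In each round it damps entry $(i,j)$ of the sketch at rate $\psi_{ij}+\varepsilon$, inserts a multiple of $F$, and shrinks by a fixed amount.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\Procedure{Stationary-Co-D}{$F,\psi,\lambda,\varepsilon$}
\State $\eta\gets 1/(\varepsilon+\max_{ij}\psi_{ij})$, \quad $B\gets0$
\For{$t=1,2,\dots$}
\State $[U,\Sigma,V]\gets\mathrm{SVD}\big(B-\eta(\psi+\varepsilon)\circ B+\eta F\big)$ \Comment{damp and insert}
\State $\tilde\Sigma\gets\max(\Sigma-\eta\lambda I,0)$ \Comment{shrink}
\State $B_X\gets U\sqrt{\tilde\Sigma}$, \quad $B_Y\gets V\sqrt{\tilde\Sigma}$, \quad $B\gets B_XB_Y^*$
\EndFor
\State \textbf{return} the limit of $B$
\EndProcedure
\end{algorithmic}
\caption{Stationary Co-occurring Directions}
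\label{alg}
\end{algorithm}

\subsubsection{Main Results}
The first result is the endpoint inequality for Schur multipliers.

\begin{theorem}[Schur multipliers]\label{theo:schur}
Let $s>d/2$ and let $M$ be a H\"ormander--Mikhlin symbol. For all points $x_1,\dots,x_n\in\R^d$, not necessarily distinct, all $F\in\mathbb{C}^{n\times n}$ and all $\ell\ge1$,
$$\sigma_\ell(S_MF)\le \frac{C\nor{M}_{\HM}\nor{F}_*}{\ell}.$$
The same bound holds for every trace class operator $F$ on $L^2(\R^d)$.
\end{theorem}

Now let $\Gamma$ be a discrete group with left regular representation $g\mapsto L_g$, von Neumann algebra $\mathcal{L}\Gamma$ and canonical trace $\tau$. A \emph{cocycle} is a map $b:\Gamma\to\R^d$ with $b(gh)=b(g)+O_gb(h)$ for an orthogonal representation $O$. Write $\mathcal{N}_F(\lambda)=\tau(1_{(\lambda,\infty)}(|F|))$.

\begin{theorem}[Fourier multipliers]\label{theo:group}
Let $\Gamma$ be any discrete group and $b:\Gamma\to\R^d$ a cocycle. Let $s>d/2$, and suppose that $M(x,y)=m(|x-y|)$ is a H\"ormander--Mikhlin symbol. The multiplier $T:L_g\mapsto m(|b(g)|)L_g$ satisfies
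$$\mathcal{N}_{TF}(\lambda)\le\frac{C\nor{M}_{\HM}\,\tau(|F|)}{\lambda}\qquad(F\in L_2(\mathcal{L}\Gamma),\ \lambda>0).$$
Hence $T$ extends to a bounded map $L_1(\mathcal{L}\Gamma)\to L_{1,\infty}(\mathcal{L}\Gamma)$.
\end{theorem}

We obtain Theorem \ref{theo:schur} by showing that H\"ormander--Mikhlin symbols are ratios, and then applying the following bound.

\begin{theorem}[Ratio symbols]\label{theo:ratio}
If $M$ is a $K$-ratio, then $\sigma_\ell(M\circ F)\le 12K\nor{F}_*/\ell$ for all $F$ and $\ell$.
\end{theorem}

\subsubsection{Discussion of Main Results}
Theorem \ref{theo:schur} removes the logarithm from \eqref{eq:log}, and the rate $1/\ell$ is optimal (Section \ref{sec:examples}). The requirement $s>d/2$ is the one in H\"ormander's classical theorem. Since points may be repeated, the bound holds for block matrices, uniformly in the block size. Interpolation with the Frobenius bound, followed by duality, recovers the boundedness for $1<p<\infty$ proved in \cite{CGPT}.

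At equilibrium, Algorithm \ref{alg} writes $F=G+(\psi+\varepsilon)\circ B$, where $G$ has small spectral norm and $B$ has small rank. The Frobenius norm controls $M\circ G$, so the term to understand is $(M\circ\psi)\circ B$. Up to a matrix of small rank, it equals its compression to the complements of the column and row spaces of $B$. The nuclear norm accounting bounds the mass that the damping leaks into these complements. For a ratio symbol, this leakage in turn bounds the compression.

\subsubsection{Convergence of the Iteration}\label{sec:conv}
Shrinkage by $\delta$ is the proximal map of $\delta\nor{\cdot}_*$ \cite{CCS}, so it is $1$-Lipschitz in Frobenius norm. The damping multiplies each entry by a number in $[0,1-\eta\varepsilon]$. One round of Algorithm \ref{alg} is therefore a strict contraction, and the iterates converge to its unique fixed point. The proofs use only the fixed point equation.

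\section{Proofs}\label{sec:proofs}
We analyze the fixed point first, then construct the damping, and finally treat groups.

\subsection{The Stationary Sketch}
\begin{lemma}\label{lem:sketch}
Let $D_1,\dots,D_q$ be real diagonal matrices, and let $\psi_{ij}=\frac12\sum_k((D_k)_{ii}-(D_k)_{jj})^2$. Let $B$ be the output of Algorithm \ref{alg}, with rank $r$ and thin singular value decomposition $U\Sigma V^*$, where $\Sigma$ is $r\times r$. Put $B_X=U\sqrt\Sigma$, $B_Y=V\sqrt\Sigma$, $Q_x=I-UU^*$, $Q_y=I-VV^*$, and
$$G=F-(\psi+\varepsilon)\circ B,\qquad \Lambda=\frac12\sum_k\Big(\nor{Q_xD_kB_X}_F^2+\nor{Q_yD_kB_Y}_F^2\Big).$$
Then
$$\nor{G}\le\lambda,\qquad \nor{G}_*\le\nor{F}_*,\qquad \lambda r+\Lambda\le\nor{F}_*.$$
\end{lemma}

\begin{proof}
The fixed point equation says that shrinking $B+\eta G$ by $\eta\lambda$ gives $B$. The part removed is $\eta G$. It has singular value exactly $\eta\lambda$ on each surviving pair of singular vectors, and at most $\eta\lambda$ on the other pairs. With $J=UV^*$ this reads
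\begin{equation}
G=\lambda J+G',\qquad G'=Q_xGQ_y,\qquad \nor{G'}\le\lambda.
\label{eq:G}
\end{equation}
In particular $\nor{G}\le\lambda$. Expanding the squares in $\psi$ gives
\begin{equation}
\psi\circ B=\sum_k\Big(\tfrac12D_k^2B+\tfrac12BD_k^2-D_kBD_k\Big).
\label{eq:expand}
\end{equation}
For each $k$ we have $\Tr(J^*D_k^2B)=\nor{D_kB_X}_F^2$ and $\Tr(J^*BD_k^2)=\nor{D_kB_Y}_F^2$. We also have
$$|\Tr(J^*D_kBD_k)|=\big|\Tr\big((U^*D_kB_X)(V^*D_kB_Y)^*\big)\big|\le\tfrac12\nor{U^*D_kB_X}_F^2+\tfrac12\nor{V^*D_kB_Y}_F^2.$$
By Pythagoras' theorem, $\re\Tr(J^*(\psi\circ B))\ge\Lambda$. Since $\Tr(J^*G)=\lambda r$ and $\Tr(J^*B)=\nor{B}_*\ge0$, we obtain
\begin{equation}
\lambda r+\Lambda\le\re\Tr(J^*F)\le\nor{F}_*.
\label{eq:account}
\end{equation}

It remains to bound $\nor{G}_*$. As $Q_xB=0$ and $BQ_y=0$, Equation \eqref{eq:expand} gives
$$G'=Q_xFQ_y+\sum_k(Q_xD_kB_X)(Q_yD_kB_Y)^*.$$
The inequality $\nor{XY^*}_*\le\nor{X}_F\nor{Y}_F\le\frac12(\nor{X}_F^2+\nor{Y}_F^2)$ bounds the nuclear norm of the sum by $\Lambda$. Let $J'$ be the partial isometry in the polar decomposition of $Q_xFQ_y$. Then $J'=Q_xJ'Q_y$, so $\nor{J+J'}\le1$. By \eqref{eq:G} and \eqref{eq:account},
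\[
\nor{G}_*\le\lambda r+\Lambda+\nor{Q_xFQ_y}_*\le\re\Tr\big((J+J')^*F\big)\le\nor{F}_*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:ratio}]
By scaling we assume $K=1$ and $\nor{F}_*=1$. Choose an orthonormal basis of the span of the vectors in Definition \ref{def:ratio}. Let $D^a_k$, $D^c_k$, $D^e_k$ be the diagonal matrices that list the $k$-th coordinates of the $a_i$, $c_i$, $e_i$. Together they represent $\psi$ as in Lemma \ref{lem:sketch}. Apply that lemma with $\lambda=1/h$, where $h\ge1$ is an integer.

Let $M^\varepsilon_{ij}=M_{ij}\psi_{ij}/(\psi_{ij}+\varepsilon)$. Then $|M^\varepsilon_{ij}|\le1$ and
$$M^\varepsilon\circ F=M^\varepsilon\circ G+Z,\qquad Z=M\circ\psi\circ B=\sum_kD^a_kBD^c_k+\diag(\rho)B+B\diag(\rho').$$
We split this into three parts. First,
$$\nor{M^\varepsilon\circ G}_F^2\le\nor{G}_F^2\le\nor{G}\nor{G}_*\le1/h,$$
so $\sigma_h(M^\varepsilon\circ G)\le1/h$. Second, the terms with $\rho$ and $\rho'$ vanish in $Q_xZQ_y$, so
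$$\nor{Q_xZQ_y}_*\le\sum_k\nor{Q_xD_k^aB_X}_F\nor{Q_yD_k^cB_Y}_F\le\Lambda\le1,$$
and $\sigma_h(Q_xZQ_y)\le1/h$. Third, the matrix
$$Z-Q_xZQ_y=(I-Q_x)Z+Q_xZ(I-Q_y)$$
has rank at most $2r\le2h$.

Weyl's inequality $\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y)$ now gives $\sigma_{4h-1}(M^\varepsilon\circ F)\le2/h$. Since $M$ vanishes wherever $\psi$ does, $M^\varepsilon\to M$ as $\varepsilon\to0$, and the bound holds for $M\circ F$. For $\ell\ge3$ take $h=\lfloor(\ell+1)/4\rfloor\ge\ell/6$. For $\ell\le2$ use $\nor{M\circ F}_F\le1$.
\end{proof}

\subsection{Constructing the Damping}
We look for a kernel $\psi$ of negative type whose vectors also factor $M\psi$. To find it we introduce a space of kernels that is stable under two operations: multiplying by $M$, and passing from a kernel to the squared distances between its factors. All kernels in this subsection are real and vanish on the diagonal. Fix
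$$s_0=\tfrac12\big(s+\tfrac d2\big),\qquad \kappa=\tfrac12\min\big(1,s_0-\tfrac d2\big),\qquad \gamma=\kappa\big(1-\tfrac{s_0}{s}\big),\qquad \alpha=\tfrac32\gamma.$$
Thus $0<\gamma<\alpha<2\gamma<1$.

For $E\subseteq\R^d$, $r>0$ and a Hilbert space valued map $a$ on $E$, put
$$\hol{a}_{E,r}=\max\Big(\sup_{x\in E}|a(x)|,\ r^\gamma\sup_{x\ne x'\in E}\frac{|a(x)-a(x')|}{|x-x'|^\gamma}\Big).$$
A \emph{box of radius $r$} is a product $W=E\times E'$ of two closed balls of radius $r$ whose centers are at distance $4r$. On $W$ we have $2r\le|x-y|\le6r$. For $\theta\ge0$ define
$$\nor{N}_W=\inf\big\{\hol{a}_{E,r}\hol{c}_{E',r}:\ N(x,y)=\ip{a(x)}{c(y)}\text{ on }W\big\},\qquad [N]_\theta=\sup_W r^{-\theta}\nor{N}_W.$$
The two factors can always be rescaled to have equal size. Taking direct sums and tensor products of factorizations then gives
\begin{equation}
\Big\lVert\sum_mN_m\Big\rVert_W\le\sum_m\nor{N_m}_W,\qquad \nor{NN'}_W\le4\nor{N}_W\nor{N'}_W,
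\label{eq:algebra}
\end{equation}
where the sum may be countable. Every pair $x\neq y$ is the center of a box, so $|N(x,y)|\le[N]_\theta|x-y|^\theta$.

\begin{lemma}\label{lem:factor}
Every real H\"ormander--Mikhlin symbol satisfies $[M]_0\le C\nor{M}_{\HM}$. The kernel $\psi_0(x,y)=|x-y|^\alpha$ satisfies $[\psi_0]_\alpha\le C$.
\end{lemma}

\begin{proof}
Assume $\nor{M}_{\HM}=1$. By dilation invariance it suffices to treat a box $E\times E'$ of radius $1$. Let $\omega$ be a translate of a fixed smooth cutoff, equal to $1$ on $E'$ and supported in the concentric ball of radius $2$. For $x\in E$ and $y\in\operatorname{supp}\omega$ we have $1\le|x-y|\le7$, so $\varphi(x-y)=1$.

Define $a(x)=\omega(\cdot)M(x,\cdot)$ for $x\in E$. The hypothesis in the second variable gives $\nor{a(x)}_{H^s}\le C$. The space $H^{s_0}$, and hence $H^s$, embeds in the bounded $\kappa$-H\"older functions. The hypothesis in the first variable therefore gives
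$$|M(x,y)-M(x',y)|\le C|x-x'|^\kappa\qquad(x,x'\in E,\ y\in\operatorname{supp}\omega).$$
By H\"older's inequality on the Fourier side,
$$\nor{a(x)-a(x')}_{H^{s_0}}\le\nor{a(x)-a(x')}_{L^2}^{1-s_0/s}\nor{a(x)-a(x')}_{H^s}^{s_0/s}\le C|x-x'|^\gamma.$$
Let $c(y)$ represent evaluation at $y$ in the real Hilbert space $H^{s_0}$. By the same embedding, $c$ is bounded and $\kappa$-H\"older, so $\hol{c}_{E',1}\le C$. Since $M(x,y)=\ip{a(x)}{c(y)}$ on the box, the first claim follows.

On a box of radius $1$, the kernel $\psi_0$ agrees with the H\"ormander--Mikhlin symbol $\varphi(x-y)|x-y|^\alpha$. The second claim follows by homogeneity.
\end{proof}

\begin{lemma}\label{lem:dominate}
Suppose $[N]_\alpha<\infty$. There are Hilbert space valued maps $a_j,c_j$ on $\R^d$, $j\in\mathbb{Z}$, such that
$$N(x,y)=\sum_j\ip{a_j(x)}{c_j(y)}\qquad\text{for all }x,y,$$
with finitely many nonzero terms for each pair, and such that the kernel
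$$\mathcal{D}N=\frac12\sum_j\big(|\Delta a_j|^2+|\Delta c_j|^2\big)$$
satisfies $[\mathcal{D}N]_\alpha\le C[N]_\alpha$.
\end{lemma}

\begin{proof}
Assume $[N]_\alpha=1$. Choose a smooth $\chi$ supported in $\{|x|<\sqrt d\}$ with $\sum_{k\in\mathbb{Z}^d}\chi(x-k)=1$. Choose a smooth $\beta$ supported in $\{8\sqrt d\le|\xi|\le32\sqrt d\}$ with $\sum_j\beta(2^{-j}\xi)=1$ for $\xi\ne0$. Put $\beta_j(x,y)=\beta(2^{-j}(x-y))$. Lemma \ref{lem:factor} gives $[\beta_j]_0\le C$. We have
$$N\beta_j=\sum_{k,k'}\chi(2^{-j}x-k)\,\chi(2^{-j}y-k')\,N\beta_j,$$
and only pairs with $6\sqrt d\le|k-k'|\le34\sqrt d$ contribute.

For such a pair, the box centered at $(2^jk,2^jk')$ has radius between $\frac32\sqrt d\,2^j$ and $\frac{17}2\sqrt d\,2^j$. Its two balls thus contain the supports of the two cutoffs. By \eqref{eq:algebra}, $N\beta_j$ factors on this box with both factors of size at most $C2^{j\alpha/2}$. Multiply each factor by its cutoff and extend it by zero. Let $a_j$ and $c_j$ be the direct sums of the resulting maps over $(k,k')$.

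Then $N\beta_j=\ip{a_j(x)}{c_j(y)}$ everywhere, which proves the expansion of $N$. Let $w_j=a_j\oplus c_j$. Each point lies in the supports of at most $C$ summands of $w_j$, and each support has diameter less than $2\sqrt d\,2^j$. Hence
\begin{equation}
\hol{w_j}_{\R^d,2^j}\le C2^{j\alpha/2},\qquad \ip{w_j(x)}{w_j(y)}=0\ \text{ if }|x-y|\ge2\sqrt d\,2^j.
\label{eq:w}
\end{equation}

We have $\mathcal{D}N=\frac12\sum_j|\Delta w_j|^2$. Fix a box $W=E\times E'$ of radius $r$, and let $z$ be the center of $E$.

\emph{Small scales, $\sqrt d\,2^j\le r$.} On $W$, Equation \eqref{eq:w} gives $|\Delta w_j|^2=|w_j(x)|^2+|w_j(y)|^2$. The scalar function $|w_j|^2$ has $\hol{\,|w_j|^2}_{\R^d,r}\le C2^{j\alpha}(r/2^j)^\gamma$. Pairing it with the constant $1$, we get
$$\nor{\,|\Delta w_j|^2}_W\le Cr^\alpha(2^j/r)^{\alpha-\gamma}.$$

\emph{Large scales, $\sqrt d\,2^j>r$.} Put $v=w_j-w_j(z)$. The set $E\cup E'$ lies within distance $5r$ of $z$, so \eqref{eq:w} gives $\hol{v}_{E\cup E',r}\le C2^{j\alpha/2}(r/2^j)^\gamma$. Write
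$$|\Delta w_j|^2=|v(x)|^2+|v(y)|^2-2\ip{v(x)}{v(y)}.$$
Each of the three terms has $W$-norm at most $2\hol{v}_{E\cup E',r}^2$. Therefore
$$\nor{\,|\Delta w_j|^2}_W\le Cr^\alpha(r/2^j)^{2\gamma-\alpha}.$$

Since $\alpha-\gamma=2\gamma-\alpha=\gamma/2>0$, both bounds sum geometrically over $j$. By \eqref{eq:algebra}, $\nor{\mathcal{D}N}_W\le Cr^\alpha$.
\end{proof}

\begin{lemma}\label{lem:ratio}
Let $M\neq0$ be a real H\"ormander--Mikhlin symbol. There are Hilbert space valued maps $a,c$, real functions $\rho,\rho'$, and a number $K$ with $\sup|M|\le K\le C\nor{M}_{\HM}$, such that
$$\psi=\psi_0+\tfrac12|\Delta a|^2+\tfrac12|\Delta c|^2$$
satisfies $\psi_0\le\psi\le C\psi_0$ and
\begin{equation}
(M\psi)(x,y)=K\ip{a(x)}{c(y)}+\rho(x)+\rho'(y)\qquad\text{for all }x,y.
\label{eq:ratio}
\end{equation}
\end{lemma}

\begin{proof}
Starting from $\psi_0$, define $\psi_{m+1}=\mathcal{D}(M\psi_m)$. Let $a_{m,j},c_{m,j}$ be the maps that Lemma \ref{lem:dominate} provides for $M\psi_m$. By \eqref{eq:algebra} and Lemmas \ref{lem:factor} and \ref{lem:dominate}, we can choose $K$ in the stated range so that $[\psi_{m+1}]_\alpha\le\frac K2[\psi_m]_\alpha$ for all $m$. Set
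$$\psi=\sum_{m\ge0}K^{-m}\psi_m.$$
The terms are nonnegative and $[\psi]_\alpha\le2[\psi_0]_\alpha$, so $\psi_0\le\psi\le C\psi_0$. Define
$$a(x)=\bigoplus_{m,j}K^{-(m+1)/2}\big(a_{m,j}(x)-a_{m,j}(0)\big),$$
and define $c$ in the same way. These sums converge because $|a(x)|^2+|c(x)|^2\le2\psi(x,0)$. Moreover
$$\tfrac12|\Delta a|^2+\tfrac12|\Delta c|^2=\sum_{m\ge0}K^{-(m+1)}\psi_{m+1}=\psi-\psi_0.$$
Expanding the inner product, and summing first over $j$ and then over $m$, gives
$$K\ip{a(x)}{c(y)}=(M\psi)(x,y)-(M\psi)(x,0)-(M\psi)(0,y).$$
This is \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:schur}]
By Weyl's inequality we may treat the real and imaginary parts of $M$ separately. For real $M$, write $\psi_0=\frac12|\Delta e|^2$ and apply Lemma \ref{lem:ratio}. The kernel $\psi$ vanishes only on the diagonal, where $M$ vanishes too. So $(M(x_i,x_j))_{ij}$ is a $K$-ratio, and Theorem \ref{theo:ratio} gives the bound for matrices.

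Let now $F$ be a trace class operator on $L^2(\R^d)$. Partition $[-2^j,2^j)^d$ into dyadic cubes of side $2^{-j}$, and let $P_j$ be the projection onto the span of their indicators. On a product of two such cubes, let $M_j$ be the value of $M$ at their centers, and let $M_j=0$ elsewhere. In the basis of normalized indicators, $S_{M_j}(P_jFP_j)$ is a finite Schur product of the kind just treated, and $\nor{P_jFP_j}_*\le\nor{F}_*$.

The symbols $M_j$ are uniformly bounded and tend to $M$ off the diagonal, while $P_jFP_j\to F$ in Frobenius norm. By dominated convergence, $S_{M_j}(P_jFP_j)\to S_MF$ in Frobenius norm. The singular values converge, and the bound passes to the limit.
\end{proof}

\subsection{Group Algebras}
\begin{proof}[Proof of Theorem \ref{theo:group}]
We use Chebyshev's inequality and the bound $\mathcal{N}_{X+Y}(\lambda+\mu)\le\mathcal{N}_X(\lambda)+\mathcal{N}_Y(\mu)$ for $\lambda,\mu\ge0$ \cite{FK}. After splitting $m$ into real and imaginary parts and $F$ into four positive parts, we may assume that $m$ is real and nonzero and that $F\ge0$.

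\emph{1) A radial damping.} Take $\psi$ and $K$ from Lemma \ref{lem:ratio}. The kernel $M\psi$ is symmetric and vanishes on the diagonal, so \eqref{eq:ratio} gives $K\ip{\Delta a}{\Delta c}=-2M\psi$. Hence both kernels
$$(1\pm2M/K)\psi=\psi_0+\tfrac12|\Delta a\mp\Delta c|^2$$
are of negative type.

Consider all kernels $\psi$ with $\psi_0\le\psi\le C\psi_0$ for which both $(1\pm2M/K)\psi$ are of negative type. They form a nonempty convex set, compact for pointwise convergence and invariant under rigid motions. By the Markov--Kakutani theorem, it contains a translation invariant element. This element is continuous, because its square root is a pseudometric bounded by $C|x-y|^{\alpha/2}$. Averaging it over $O(d)$ gives an element $\psi$ of the set that depends only on $|x-y|$.

Define $\psi_\pm(g)=\big(1\pm2m(|b(g)|)/K\big)\,\psi(b(g),0)$. Since $|b(g^{-1}h)|=|b(h)-b(g)|$, the kernels $\psi_\pm(g^{-1}h)$ are of negative type on $\Gamma$. With the convention $0/0=0$,
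$$m(|b(g)|)=\frac K2\,\mu(g),\qquad \mu=\frac{\psi_+-\psi_-}{\psi_++\psi_-}.$$
It suffices to bound the multiplier $T_\mu$ with an absolute constant.

\emph{2) The stationary sketch.} For $t>0$ let $\Phi_\pm$ be the multipliers with symbols $\exp(-t\psi_\pm)$. These symbols are positive definite and equal $1$ at the identity. So $\Phi_\pm$ are positive, trace preserving contractions on $L_2(\mathcal{L}\Gamma)$. Let $T_t$ be the multiplier with symbol
$$\mu_t=\frac{\exp(-t\psi_-)-\exp(-t\psi_+)}{2+t^2-\exp(-t\psi_+)-\exp(-t\psi_-)}.$$
Then $|\mu_t|\le1$, and $\mu_t\to\mu$ pointwise as $t\to0$.

On self-adjoint elements of $L_2$, the map $X\mapsto X_+$ is the metric projection onto the positive cone, so it is $1$-Lipschitz. The contraction principle yields $B\ge0$ in $L_2$ with
$$(2+t^2)B=(H-\lambda)_+,\qquad H=F+\Phi_+B+\Phi_-B\ge0.$$
Let $P=1_{(\lambda,\infty)}(H)$, $Q=1-P$ and $G=H-(2+t^2)B$. Then $G=\lambda P+QHQ$, so $0\le G\le\lambda$. Also $\tau(G)=\tau(F)-t^2\tau(B)\le\tau(F)$. This gives the analogue of \eqref{eq:account}:
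\begin{equation}
\lambda\tau(P)+\tau\big(Q(\Phi_+B+\Phi_-B)Q\big)\le\tau(F).
\label{eq:account2}
\end{equation}

\emph{3) The estimate.} From $F=G+(2+t^2-\Phi_+-\Phi_-)B$ we get
$$T_tF=T_tG+QZQ+PZ+QZP,\qquad Z=\Phi_-B-\Phi_+B.$$
The first term satisfies $\tau(|T_tG|^2)\le\tau(G^2)\le\lambda\tau(F)$. Since $\Phi_\pm B\ge0$, Equation \eqref{eq:account2} gives $\tau(|QZQ|)\le\tau(F)$. Finally, $\mathcal{N}_{PZ}(0)$ and $\mathcal{N}_{QZP}(0)$ are at most $\tau(P)\le\tau(F)/\lambda$. Altogether $\mathcal{N}_{T_tF}(2\lambda)\le4\tau(F)/\lambda$. As $t\to0$ we have $T_tF\to T_\mu F$ in $L_2$, and therefore $\mathcal{N}_{T_\mu F}(3\lambda)\le4\tau(F)/\lambda$.
\end{proof}

\section{Previous Work on Multipliers and Weak Type Bounds}\label{sec:prev}
We group the related results and methods by approach.

\textbf{Bounds for $1<p<\infty$} \cite{JMP,CGPT,GPPR}. Junge, Mei and Parcet proved H\"ormander--Mikhlin theorems for group von Neumann algebras with finite dimensional cocycles. Their argument and that of \cite{CGPT} interpolate from a BMO estimate. The Riesz--Schur transforms of \cite{GPPR} give another route to the Schur multiplier theorem in this range.

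\textbf{Noncommutative Calder\'on--Zygmund theory} \cite{Par,CPSZ,CCP}. Parcet proved weak type $(1,1)$ for singular integrals on matrix valued functions. Caspers, Potapov, Sukochev and Zanin used this to prove the Nazarov--Peller conjecture on Lipschitz functions of operators. Cadilhac, Conde-Alonso and Parcet treated radial Herz--Schur multipliers, and radial Fourier multipliers on amenable groups. These are the closest results to Theorems \ref{theo:schur} and \ref{theo:group} that we know.

\textbf{Shrinkage sketches} \cite{Lib,MMG}. Charging shrinkage to a potential is the principle of Liberty's frequent directions. The nuclear norm potential, the balanced factors $B_X,B_Y$ and the treatment of nonsymmetric matrices come from \cite{MMG}. As an iteration, Algorithm \ref{alg} is a proximal gradient method with singular value thresholding \cite{CCS}.

\textbf{Obstacle problems} \cite{GS,LP,OSS}. For scalar functions, the analogue of our fixed point is partial balayage, or the divisible sandpile. Ouyang, Spector and Stockdale used an obstacle problem in place of the Calder\'on--Zygmund decomposition to obtain a dimension-free weak type bound for the Euclidean Riesz transforms. There the remaining term is a gradient, which vanishes off a small set. That mechanism corresponds to the terms $\rho,\rho'$ in Definition \ref{def:ratio}. A general symbol leaves a nonlocal term, which we handle through the leakage $\Lambda$ and Lemma \ref{lem:ratio}.

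\textbf{Ratios and factorizations} \cite{BB,Pis,RdF}. On $\R^d$, symbols of the form $(\psi_+-\psi_-)/(\psi_++\psi_-)$ are the L\'evy multipliers that Ba\~nuelos and Bogdan bounded for $1<p<\infty$. The norm $\nor{\cdot}_W$ is a H\"older version of Grothendieck's factorization norm. The series in Lemma \ref{lem:ratio} is modeled on Rubio de Francia's iteration for weights.

\section{Examples}\label{sec:examples}
\textbf{Triangular truncation (sharpness).} Take $M(x,y)=\mathrm{sign}(x-y)$, $x_i=i$, and $F$ the all-ones matrix, so that $\nor{F}_*=n$. The singular values of $S_MF$ are $|\cot((2j-1)\pi/2n)|$ for $1\le j\le n$. Thus $\sigma_\ell(S_MF)$ has order $\nor{F}_*/\ell$ for $\ell\le n/2$, matching Theorem \ref{theo:schur}.

\textbf{Lipschitz quotients.} For $d=s=1$, Theorem \ref{theo:schur} applies to every bounded symbol that is locally Lipschitz off the diagonal with $|\nabla M|=O(1/|x-y|)$. This includes the divided differences of \cite{CPSZ}. It also includes $\varrho(x,y)/|x-y|$ for every pseudometric $\varrho$ on $\R$ with $\varrho(x,y)\le|x-y|$.

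\textbf{H\"older quotients in any dimension.} Let $0<\theta\le1$, and let $f$ be a function on a Hilbert space with $|f(x)-f(y)|\le|x-y|^\theta$. On any finite set, the symbol $(f(x)-f(y))/|x-y|^\theta$ is a $1$-ratio, with $a=c=0$, $\psi=|x-y|^\theta$ and $\rho=-\rho'=f$. So it satisfies \eqref{eq:weak} with constant $12$.

\textbf{Imaginary powers on a free group.} Any two rigid motions of $\R^d$ define an action of the free group on two generators, and $b(g)=g\cdot0$ is a cocycle. By Theorem \ref{theo:group}, the multiplier with symbol $|b(g)|^{iu}$ (set to zero where $b(g)=0$) is of weak type $(1,1)$ for every real $u$.

\section{Conclusion}
We proved the weak type $(1,1)$ inequality for H\"ormander--Mikhlin Schur multipliers with Sobolev regularity $s>d/2$, and for radial cocycle multipliers on all discrete groups. Both results come from the nuclear norm accounting of co-occurring directions, applied at equilibrium with a damping adapted to the symbol.

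Two questions lie beyond this argument. The first concerns nonradial Fourier multipliers on nonamenable groups, since the averaging in the proof of Theorem \ref{theo:group} needs rotation invariance. The second is whether a different damping can treat the free Hilbert transform of Mei and Ricard \cite{MR} at $p=1$.

\end{document}
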